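# Sequential Strategic Classification with Occasional Gaming: A Phase Transition at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential strategic classification, an agent climbs a ladder of selective classifiers by improving a depreciating attribute or by gaming the tests. Huang, Alkarmi and Liu showed how to carry a myopic agent that never games to the top. Their simulations suggest that this persists when each step is honest only with probability $\rho$. We determine how far the guarantee extends. Let $N=1/(1-\gamma)$, where $\gamma$ is the retention factor, and let $\kappa$ be the ratio of the improvement cost to the gaming cost. For $\kappa\ge N^{s}$ with any fixed $s>0$, the largest long-term attribute that increasing thresholds can sustain is $\Theta(N)$ if $\rho>1/2$, $\Theta(N/\log N)$ if $\rho=1/2$, and $\Theta(N/\kappa+\sqrt N)$ if $\rho<1/2$. When gaming is very cheap, at most a fraction $2\rho-1$ of the fully honest benchmark survives for $\rho\geq 1/2$, and this bound is approached at infinitely many values of $\rho$. Fine ladders collapse for every $\rho<1$. Finally, a classifier that also abstains on confident passes removes the transition and is optimal up to an absolute constant factor.

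## 1 Introduction

A person who knows how a decision will be made can earn a good outcome or fake one. A trainee facing a certification exam, for instance, can learn the material or obtain the answers. Strategic classification studies such responses [3] and distinguishes *improvement*, which changes the true attribute, from *gaming*, which changes only what the classifier sees [4]. In a single interaction the agent takes whichever is cheaper.

Huang, Alkarmi and Liu [1] replace the single test by a sequence of increasingly difficult selective classifiers, which promote, demote or abstain while the attribute depreciates. Under their incremental thresholds, a myopic agent that never games (NG) concentrates at the top level. One that never improves (NI) stalls at a level set by the cost of gaming. They also simulate the policy $\mathrm{Mix}(\rho)$, which takes the NG action with probability $\rho$ and the NI action otherwise, and observe concentration at the top once $\rho$ exceeds about $0.4$. Their theorems cover only $\rho\in\{0,1\}$.

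The mixed policy has a practical reading. A greedy agent games whenever it can, so $\mathrm{Mix}(\rho)$ is its behavior when each test is visibly proctored with probability $\rho$. Asking how far the NG guarantee extends is thus asking how many tests must be proctored.

When gaming is cheap, the answer is more than half. Gaming promotes the agent to tests that are too hard to attempt honestly. From there, each honest step brings a demotion and each gaming step a promotion. If gaming steps are the majority, the agent drifts away from the levels where it would learn, and its attribute decays. Earlier work is reviewed in Appendix A.

This paper makes four contributions.

1. We bound the long-term attribute of $\mathrm{Mix}(\rho)$ on every increasing ladder and construct ladders that match the bounds. There are three regimes, separated at $\rho=1/2$ (Theorem 4.1).
2. We bound the leading constant by $2\rho-1$ for very cheap gaming, and show that evenly spaced ladders approach it at infinitely many $\rho$ (Theorem 4.2).
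3. We show that the design principle of small threshold increments cannot be pushed to its limit for any $\rho<1$ (Theorem 4.3).
4. We give an abstention function that achieves the optimal order for every $\rho>0$ and every gaming cost (Theorem 4.4).

## 2 Problem Formulation

We use the model of [1], with the logit written as $\alpha(z-\mu_i)$.

**Agent.** At time $t=0,1,\dots$ the agent has a level $i_t\in[I]$ and a private attribute $x_t\ge0$, starting from $(i_0,x_0)=(1,0)$. It chooses an improvement effort $a_t^+\ge0$ and a gaming effort $a_t^-\ge0$, at unit costs $c^+>c^->0$. Its post-response attribute is $\tilde x_t=x_t+a_t^+$, and the classifier sees $z_t=\tilde x_t+a_t^-$.

**Classifier.** A *ladder* is a sequence of thresholds $0\le\mu_1\le\dots\le\mu_I$ with $I\ge2$. A step at level $i$ *starts at margin* $x_t-\mu_i$ and *ends at margin* $v=z_t-\mu_i$. Let $\eta=1/(1+e^{-\alpha v})$ and let $h:[0,1]\to[0,1]$ be the abstention function. The classifier passes and fails the agent with probabilities
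$$p^+(v)=(1-h(\eta))\,\eta,\qquad p^-(v)=(1-h(\eta))(1-\eta),$$
and abstains otherwise.

**Temporal dynamics.** A pass raises the level by one and a failure lowers it by one, except that the level stays in $[I]$. The expected change of level is
$$\psi_i(v)=p^+(v)\mathbf 1\{i<I\}-p^-(v)\mathbf 1\{i>1\}.$$
The agent collects $r\,i_{t+1}$, and $x_{t+1}=\gamma\tilde x_t$ with $\gamma\in(0,1)$. We measure attributes in units of $r/c^+$ and put
$$N=\frac1{1-\gamma},\qquad \kappa=\frac{c^+}{c^-},\qquad \Lambda=\min\{\kappa,\sqrt N\}.$$

**Agent policy.** Under $\mathrm{Mix}(\rho)$, each step is independently *honest* with probability $\rho$ and *gaming* otherwise. From starting margin $v$,
$$\text{honest: } a^-=0,\ \ a^+\in\arg\max_{a\ge0}\ \psi_i(v+a)-a;\qquad \text{gaming: } a^+=0,\ \ a^-\in\arg\max_{a\ge0}\ \psi_i(v+a)-a/\kappa .$$
Ties are broken by any fixed rule. An *improvement* is a step with $a^+>0$. An honest step need not be an improvement.

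**Design objective.** Write $\langle f\rangle=\limsup_{T}\frac1T\sum_{t<T}\mathbb E f_t$. The long-term attribute is $\hat x=\langle x\rangle$, and $X^*$ is its supremum over all ladders of all lengths. Our lower bounds on $\hat x$ also hold with $\liminf$.

Except in Theorem 4.4, we assume the following.

**Assumption 2.1.**

(a) The function $h$ is continuous, with $h(\eta)=h(1-\eta)$, $h(0)=0$, and $h(\eta)<1$ for $\eta\ne1/2$. On $(0,1/2)$ it is continuously differentiable, with $|h'(\eta)|\le C\eta^{c-1}$ for some $C,c>0$.

(b) Some $v^*>0$ satisfies $p^+(v^*)-p^-(v^*)>v^*$.

Part (a) covers the Gini, entropy and polynomial abstention functions of [1]. Part (b) says that an honest agent sitting exactly at an interior threshold finds some effort worthwhile. It holds for all large $\alpha$.

Below, $C$ and $c$ are positive constants that may change between lines. They may depend on $\alpha$, $h$, $\rho$ and other fixed parameters, but never on $N$, $\kappa$ or the ladder.

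## 3 Greedy Responses and Reachable Levels

We need only a few properties of the best response, which is analyzed in detail in [1, Section 3]. All proofs are in the appendices.

**Lemma 3.1.** There are constants $K\ge3$, $\kappa_0\ge2K$ and $\omega,\psi_0\in(0,1)$ with the following properties.

(a) An honest step has $a^+\le2$ and expected level change at least $a^+-1$. An improvement starts and ends at margins in $(-K,K)$. A gaming step has $a^-\le2\kappa$.

(b) For $v\ge K$ we have $p^+(v)=p^-(-v)\ge\max\{3/4,\,1-Ce^{-cv}\}$.

(c) If $\kappa\ge\kappa_0$, a gaming step that starts at margin at least $-\kappa/2$ leads to level $\min\{i+1,I\}$ with probability at least $1-\delta$, where $\delta=\kappa^{-1/2}$.

(d) At an interior level $1<i<I$, no step ends at a margin in $(-\omega,\omega)$. For $v\ge\omega$ we have $p^+(v)-p^-(v)\ge\psi_0$ and $p^-(-v)\ge\psi_0$.

So honest effort reaches only a bounded distance, while gaming reaches a distance of order $\kappa$. Because honest reach is bounded, the useful part of a ladder has no large gaps.

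**Lemma 3.2.** Suppose improvements occur with positive probability, and let $J$ be the highest level at which they do. Then $\mu_1<K$, and $\mu_{i+1}-\mu_i\le2K$ for all $i<J$. Moreover $\tilde x_t\le\min\{2N,\mu_J+K\}$ almost surely, and $\mu_J\le2N+K$.

If improvements never occur then $\hat x=0$, and we ignore this case. Averaging $x_{t+1}=\gamma(x_t+a_t^+)$ gives
$$\hat x=(N-1)\langle a^+\rangle\le2\rho N. \tag{1}$$
This holds for any abstention function. For $\rho=1$ the average level change is zero, so Lemma 3.1(a) gives $\hat x\le N$. We take $N$ as the fully honest benchmark. Theorem 4.2(b) shows that sharp classifiers approach it.

## 4 Sustaining Improvement in the Long Term

### 4.1 Analysis of the long-term attribute

**Theorem 4.1.** Fix $\rho\in(0,1)$. Whenever $N$ and $\kappa$ exceed a constant, $X^*$ obeys the following bounds.

| | at least | at most |
|---|---|---|
| $\rho>1/2$ | $cN$ | $2N$ |
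| $\rho=1/2$ | $cN/\log N$ | $CN/\log\Lambda$ |
| $\rho<1/2$ | $cN/(\Lambda+\log N)$ | $CN/\Lambda$ |

In particular, if $\kappa\ge N^s$ for a fixed $s>0$, then
$$X^*=\begin{cases}\Theta(N)&\rho>1/2,\\ \Theta(N/\log N)&\rho=1/2,\\ \Theta(N/\kappa+\sqrt N)&\rho<1/2.\end{cases}$$

Theorem 4.1 says that a constant fraction of the benchmark survives cheap gaming exactly when $\rho>1/2$. The critical value is the same for all $\alpha$ and $h$ satisfying Assumption 2.1.

The loss is not explained by cost. Maintaining an attribute $x$ costs about $c^+x/N$ per step, and faking it costs $c^-x$. Improvement is therefore far cheaper in the long run when $\kappa\ll N$, yet the loss appears as soon as $\kappa$ is large.

The square root reflects a race between two rare events. An agent with attribute $Y$ drops out of honest reach after a run of $O(N/Y)$ gaming steps, which takes time $e^{O(N/Y)}$ to occur. When $\rho<1/2$, getting back takes time $e^{\Omega(\min\{Y,\kappa\})}$. The two balance at $Y\asymp N/\Lambda$. The matching ladder is coarse where gaming works, to shorten the way back, and fine higher up, to make the climb safe.

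The theorem also limits level concentration. Suppose the agent spends three quarters of its time at level $I$. Then at least half of all steps start and finish there. By Lemma 3.1(a,b), at least a quarter of all steps have $x_t>\mu_I-2\kappa-K$, so $\mu_I\le4\hat x+2\kappa+K$. For $\rho<1/2$ and $\kappa\ge\sqrt N$ this forces $\mu_I=O(\kappa)$, which is the order of height that gaming alone attains.

### 4.2 Analysis of the leading constant

**Theorem 4.2.** Fix $\rho\in[1/2,1]$ and $\zeta>0$.

(a) For all large $N$ and all $\kappa\ge8N$, we have $X^*\le(2\rho-1+\zeta)N$.

(b) Let $m\ge2$ be an integer with $\rho>1-\frac1{2m}$. Fix a sufficiently large $\alpha$. Then for all large $N$, one evenly spaced ladder has $\hat x\ge(1-\frac1m-\zeta)N$ for every $\kappa>1$.

The two constants meet as $\rho$ decreases to any of $\frac34,\frac56,\frac78,\dots$, and near $\rho=1$ they differ by $O((1-\rho)^2)$. In this sense each gaming step costs two steps' worth of learning.

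### 4.3 On the threshold increment

The sufficient condition for NG to beat NI in [1, Theorem 4.3] asks for a small threshold increment. Once the agent occasionally games, very small increments are harmful at every cost ratio.

**Theorem 4.3.** Fix $\rho\in(0,1)$. If $\mu_{i+1}-\mu_i\le\Delta$ for all $i\le I-2$, where $0<\Delta\le1/2$, then for all $N$ and $\kappa$,
$$\hat x\le C\Big(1+\frac{N}{\log(1/\Delta)}\Big).$$

As $\Delta\to0$, the bound becomes a constant independent of retention. On a fine ladder, demotion lowers the threshold more slowly than depreciation lowers the attribute, so an agent that has fallen behind keeps falling.

### 4.4 A sequence of classifiers: capped promotion

The transition arises because a confident pass moves the agent as fast as a confident failure. An asymmetric abstention function can slow the first without slowing the second.

**Definition 4.1 (Capped promotion).** For $\phi\in(0,1/2]$, let $h_\phi(\eta)=(1-\phi/\eta)_+$, with $h_\phi(0)=0$. Under $h_\phi$ the pass probability is $\min\{\eta,\phi\}$.

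**Theorem 4.4.** Fix $\rho\in(0,1]$, use $h_\phi$ with $\phi=\rho/8$, and fix a sufficiently large $\alpha$. For all large $N$, an evenly spaced ladder with increment $1/10$ has $\hat x\ge\rho N/80-C$ for every $\kappa>1$.

By (1), no abstention function and no ladder can exceed $2\rho N$. Capped promotion is thus asymptotically optimal up to an absolute constant factor, and it requires no knowledge of the gaming cost.

## 5 Conclusion and Limitation

We determined how much of the guarantee for honest myopic agents survives random gaming. With classifiers that abstain only at low confidence, cheap gaming makes an honest majority of steps necessary and sufficient for an attribute of order $1/(1-\gamma)$. Capping the promotion probability removes this requirement.

Several gaps remain. The bounds of Theorem 4.1 do not match when $\kappa=N^{o(1)}$ and $\rho=1/2$, or when $\kappa=o(\log N)$ and $\rho<1/2$. Theorem 4.2(a) is proved only for $\kappa\ge8N$, and the exact constant for general $\rho$ is open. Our results are asymptotic, so they do not predict the crossover simulated in [1] at $N=10$ and $\kappa\approx1.07$. We do not treat farsighted agents, non-monotone thresholds or level-dependent proctoring.

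## A Related Works

**Multi-stage strategic classification.** The closest work is [1]. The model, the policy $\mathrm{Mix}(\rho)$, the bounded window of honest effort and an attribute ceiling of order $1/(1-\gamma)$ all come from it. The companion paper [2] treats deterministic classifiers and a farsighted agent with discount factor $\beta$. It shows that this agent never improves if $(1-\beta\gamma)c^+>c^-$. For a patient agent that barrier lies at $\kappa\approx N$, whereas ours appears whenever $\kappa$ is large. Persistent effort is also studied in [5, 6]. We know of no earlier analysis of $\mathrm{Mix}(\rho)$ for $0<\rho<1$.

**Audits and abstention.** In [7, 8], audits deter manipulation through the risk of detection. Our proctoring is announced and carries no penalty, so it acts only through the dynamics. Abstention against manipulation in a single interaction is studied in [9].

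**Over-promotion.** The idea that transitory performance can promote people beyond their ability is a form of the Peter principle [10]. Here the over-promotion also stops learning.

**Techniques.** We use drift arguments in the style of [11, 12] and the classical cosine eigenfunction of a random walk in an interval. We also use Harris's inequality [13]: increasing events $A_n$ of finitely many independent Bernoulli variables satisfy $\mathbb P(\bigcap_n A_n)\ge\prod_n\mathbb P(A_n)$.

## B Supplementaries of Section 3

### B.1 Proof of Lemma 3.1

Since $d\eta/dv=\alpha\eta(1-\eta)$, Assumption 2.1(a) gives $|dp^\pm/dv|\le Ce^{-c|v|}$ for $v\neq0$. Also $p^+(v)=p^-(-v)\to1$ as $v\to\infty$. This proves (b) for large $K$.

(a) Comparing with zero effort gives $\psi_i(v+a^+)-a^+\ge\psi_i(v)\ge-1$. This is the bound on the level change, and it implies $a^+\le2$. The same comparison gives $a^-\le2\kappa$.

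Choose $K_0$ with $|\psi_i'|<1$ outside $[-K_0,K_0]$. An improvement cannot end outside this interval, since slightly less effort would be better. Take $K\ge K_0+3$.

(c) Let $\lambda(v)=\mathbf 1\{i<I\}-\psi_i(v)$. It is at least $p^-(v)$, and at least the probability of not moving to $\min\{i+1,I\}$. Put $v_1=\kappa^{1/4}$. For large $\kappa$ we have $\lambda\le1/\kappa$ on $[v_1,\infty)$, so we may assume that the step ends at some $v'<v_1$.

Continuing to $v_1$ is not better, so $\lambda(v')\le(1+v_1-v')/\kappa$. Since $v'\ge-\kappa/2$, this is below $3/4$, and (b) gives $v'>-K$. Hence $\lambda(v')\le(1+v_1+K)/\kappa\le\delta$.

(d) Let $\psi=p^+-p^-$. Since $\psi(0)=0$, there is $\omega\in(0,v^*)$ with $\psi(v)-v<\psi(v^*)-v^*$ for $|v|<\omega$. Note that $v^*<1$. A step of either kind ending at such a $v$ would gain by continuing to $v^*$.

Finally, $\psi$ is continuous and positive on $(0,\infty)$ and tends to $1$. Take $\psi_0=\inf_{v\ge\omega}\psi(v)$ and use $p^-(-v)=p^+(v)\ge\psi(v)$. ∎

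### B.2 Proof of Lemma 3.2

The first improvement starts from attribute $0$, so $\mu_1<K$. Suppose $\mu_{i+1}-\mu_i>2K$. By Lemma 3.1(a) and induction on time, the attribute stays below $\mu_i+K$ and no improvement occurs above level $i$. Thus $J\le i$.

The bound $\tilde x_t\le2N$ follows from $\tilde x_t\le\gamma\tilde x_{t-1}+2$. The other two bounds follow from Lemma 3.1(a). ∎

## C Supplementaries of Section 4

### C.1 Auxiliary Lemmas

The *drift* of a process is its conditional expected increment given the past.

We generate each decision from an independent uniform variable on $[0,1]$, assigning an initial interval to the outcome $i_{t+1}=\min\{i_t+1,I\}$. Let $E_t$ indicate that this variable is at most $1-\delta$. Let $U_t$ indicate that $E_t=1$ and that step $t$ is a gaming step. The $U_t$ are i.i.d. with mean $p=(1-\rho)(1-\delta)$. For $\kappa\ge\kappa_0$, Lemma 3.1(c) gives
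$$U_t=1\ \text{ and }\ \mu_{i_t}-x_t\le\kappa/2\quad\Longrightarrow\quad i_{t+1}=\min\{i_t+1,I\}. \tag{2}$$

**Lemma C.1.** Let $\Gamma_t\ge0$ be a bounded process whose increments are at most $L$ in absolute value. Suppose its drift is at most $-\nu<0$ whenever $\Gamma_t>B$, where $B\geq0$. Then $\{\Gamma_t\le B\}$ has lower long-run frequency at least $\nu/(\nu+L)$, and $\langle\Gamma\rangle\le B+(2BL+L^2)/(2\nu)$.

*Proof.* The drift of $\Gamma_t$ is at most $-\nu+(\nu+L)\mathbf 1\{\Gamma_t\le B\}$. The drift of $\Gamma_t^2$ is at most $-2\nu\Gamma_t\mathbf 1\{\Gamma_t>B\}+2BL+L^2$. Both drifts have long-run average zero. ∎

**Lemma C.2.** Suppose that after each improvement with $\tilde x_t>Y\geq0$, the next $H$ steps contain no improvement with conditional probability at least $q$. Then $\hat x\le Y+2N/(qH)$.

*Proof.* Let $A_t$ indicate such an improvement at time $t$. Before time $T$, at most $T/H+1$ of them are followed by $H$ steps without improvement. Hence $\langle A\rangle\le1/(qH)$. Now average the inequality
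$$(x_{t+1}-Y)_+\le\gamma(x_t-Y)_++2A_t .\qquad∎$$

**Lemma C.3.** Let either $h=h_\phi$, or $h$ satisfy Assumption 2.1(a) and $\phi=1$. Let $\mu_1=0$ and $\xi>0$. For large $\alpha$, steps of both kinds satisfy the following.

(a) A step that ends at margin at most $-\xi$ leads to demotion with probability at least $1-\xi$.

(b) If $i<I$ and $\mu_i-x\le1+\phi-6\xi$, the step ends at margin above $-\xi$, and its expected level change is at least $\phi-4\xi$.

*Proof.* For large $\alpha$ and all $v\ge\xi$, we have $p^+(v)\ge\phi-\xi$, $p^-(v)\le\xi$ and $p^-(-v)\ge1-\xi$. Margins at level $1$ are nonnegative, so (a) follows.

For (b), let $\lambda=\phi-\psi_i$ and let $v'$ be the final margin. Comparing with $\max\{v',\xi\}$ gives $\lambda(v')\le2\xi+(\xi-v')_+$. If $v'\le-\xi$, then the level is interior and
$$1+\phi-2\xi\le\lambda(v')\le1+\phi-3\xi,$$
a contradiction. So $v'>-\xi$ and $\lambda(v')\le4\xi$. ∎

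### C.2 Proof of Theorem 4.1: upper bounds

For $\rho>1/2$, use (1). The other cases rest on the following lemma.

**Lemma C.4.** Let $\rho\le1/2$, let $\Lambda$ be large, and let $\sqrt N\le Y\le N$. The hypothesis of Lemma C.2 holds with $q=e^{-CN/Y}$. We may take $H\ge e^{c\Lambda}$ if $\rho<1/2$, and $H=\lfloor\sqrt\Lambda\rfloor$ if $\rho=1/2$.

*Proof.* Consider an improvement at level $j\le J$ that ends with attribute $\tilde x>Y$. Number the following steps $n=0,1,\dots$. Until the next improvement, the attribute is $y_n=\gamma^{n+1}\tilde x$.

*Comparison with a reflected walk.* Let
$$j_n=\max\{i\le j:\mu_i\le y_n+\kappa/2\}.$$
This exists because $\mu_1<K\le\kappa/2$, and it is nonincreasing in $n$. Define $R_0=1$. Let $R_{n+1}=(R_n-1)_+$ if $U_n=1$, and $R_{n+1}=R_n+1$ otherwise. Then $i_n\ge j_n-R_n$, by induction on $n$:

- If $U_n=0$, the level falls by at most one.
- If $U_n=1$ and $i_n>j_n$, then $i_{n+1}\ge j_n$.
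- If $U_n=1$ and $i_n\le j_n$, then (2) gives $i_{n+1}\ge\min\{i_n+1,j_n\}$.

By Lemma 3.2,
$$\mu_{i_n}\ge\mu_{j_n}-2KR_n\qquad\text{and}\qquad\mu_{j_n}\ge\min\{\mu_j,\ y_n+\kappa/2-2K\}.$$
Also $\mu_j>\tilde x-K$ and $1-\gamma^n\ge\frac12\min\{n/N,1\}$. Since $\Lambda\le\min\{Y,\kappa\}$, these combine to give
$$\mu_{i_n}-y_n\ \ge\ \tfrac12\min\{nY/N,\Lambda\}-2K-2KR_n .$$
Put
$$L_n=\Big\lfloor\frac{\min\{nY/N,\Lambda\}}{4K}\Big\rfloor-1,\qquad n_0=\lceil12KN/Y\rceil .$$
If $R_n<L_n$, then $\mu_{i_n}-y_n\ge K$, so step $n$ is not the next improvement. The same is true if $U_n=1$. It therefore suffices that $U_n=1$ for all $n<n_0$ and that
$$R_n<L_n\quad\text{for all } n_0\le n<H. \tag{3}$$

The first requirement has probability $p^{n_0}$ and gives $R_{n_0}=0$. We show that (3) then has probability at least $e^{-Cn_0}$. Take $\Lambda\ge12K$, so that $L_n\ge2$ for $n\ge n_0$. The sequence $L_n$ is nondecreasing, and each value other than its limit $L_\infty$ occurs at most $n_0$ times.

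*Case $\rho<1/2$.* For large $\kappa$ we have $(1-p)/p\le\theta$ for a constant $\theta<1$. The walk started at $0$ is dominated by its geometric stationary law, so $\mathbb P(R_n\ge L)\le\theta^L$. Each event in (3) is increasing in the variables $U_n$.

Take $H=\lceil\theta^{-L_\infty}\rceil\ge e^{c\Lambda}$. By Harris's inequality, (3) has probability at least
$$\prod_{n_0\le n<H}(1-\theta^{L_n})\ge\exp(-Cn_0-CH\theta^{L_\infty})\ge e^{-Cn_0}.$$

*Case $\rho=1/2$.* Since $H\le1/\delta$, we have $E_n=1$ for all $n_0\le n<H$ with probability at least $1/4$. Given this, the $U_n$ in that range are fair coins.

Let $\vartheta_L=\pi/(2L+1)$. Define $f_L(k)=\cos((k+\frac12)\vartheta_L)$ for $0\le k<L$, and $f_L(k)=0$ for $k\ge L$. Then $f_L(k)$ is nondecreasing in $L$, and for $k<L$,
$$\tfrac12f_L((k-1)_+)+\tfrac12f_L(k+1)=\cos(\vartheta_L)f_L(k).$$
Let $Z_n\in[0,1]$ be $f_{L_n}(R_n)$ times the indicator that the inequalities in (3) hold up to time $n$. Then $Z_{n_0}\ge1/2$, and the conditional expectation of $Z_{n+1}$ is at least $\cos(\vartheta_{L_n})Z_n$. So (3) has conditional probability at least
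$$\tfrac12\exp\Big(-C\sum_{n_0\le n<H}L_n^{-2}\Big).$$
For $n<H$ we have $nY/N<\Lambda$, so every value of $L_n$ occurs at most $n_0$ times in this sum. The sum is therefore at most $2n_0$. ∎

Now apply Lemma C.2 with a large constant $A$. For $\rho<1/2$, take $Y=AN/\Lambda$, which gives $qH\ge e^{c\Lambda/2}$. For $\rho=1/2$, take $Y=AN/\log\Lambda$, which gives $qH\ge\Lambda^{1/4}$. In both cases $\sqrt N\le Y\le N$ for large $\Lambda$, and $\hat x=O(Y)$. ∎

### C.3 Proof of Theorem 4.1: lower bounds

All three constructions use parameters $0<2u\le\Delta\le\omega/2$. Start from $\mu_1=0$ and add thresholds, with gaps in $[\Delta,\omega/2]$ specified below, for as long as they are at most $uN-K$. Call the last one $M=\mu_{I-1}$, and set $\mu_I=M+2K$.

By Lemma 3.1(a) and induction, $\tilde x_t<M+K$. Hence depreciation is at most $u$ per step, and every step at level $I$ starts at margin below $-K$. In each construction $uN\to\infty$, so we may assume $M\ge uN/2\ge K$.

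A *catch-up* is an honest step at an interior level that ends at margin at least $\omega$. By Lemma 3.1(d), every honest interior step that starts at margin above $-\omega$ is a catch-up. This includes every honest step at level $2$.

**Lemma C.5.** Let $d>0$ and $n=\lceil2d/\Delta\rceil+1$. From an interior level with margin at least $-d$, a catch-up occurs within $n$ steps with probability at least $(\rho\psi_0)^n$. If the initial margin is negative, the same holds for a catch-up with effort at least $\omega$.

*Proof.* An honest interior step that is not a catch-up ends at margin at most $-\omega$. It therefore leads to demotion with probability at least $\psi_0$. After such a demotion the level is still interior, and the starting margin is negative and has grown by at least $\Delta-u\ge\Delta/2$. This can happen at most $n-1$ times in a row. A catch-up from a negative margin has effort at least $\omega$. ∎

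#### The case $\rho>1/2$

Let $\varepsilon=2\rho-1$. Make all gaps below $M$ equal to $\Delta=\omega/2$, and take $u=\varepsilon\Delta/4$. Put $d_t=(i_t-1)\Delta-x_t$, whose increments are at most $3$ in absolute value. Let $B>K$ be a large constant.

- If $d_t>B$, an honest step has zero effort and leads to demotion with probability at least $1-\varepsilon/4$. The level then has drift at most $-\varepsilon/2$, so $d_t$ has drift at most $-\varepsilon\Delta/2+u=-u$.
- If $d_t<-B$, then $i_t<I$ and the margin exceeds $K$. There is no improvement and the level has drift at least $1/2$, so $d_t$ has drift at least $\Delta/2$.

By Lemma C.1, the event $|d_t|\le B$ has long-run frequency at least $c$.

Suppose $|d_t|\le B$ and $x_t\le M/2$. For large $N$ the agent is far from the top. By (2), with probability bounded below, a bounded number of gaming promotions makes the margin negative. Lemma C.5 then yields an improvement of size at least $\omega$ within bounded time, again with probability bounded below.

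Over a long horizon, let $f_1$ be the frequency of these states and $f_2$ the frequency of $x_t>M/2$. Up to vanishing boundary terms, $f_1+f_2\ge c$ and the average improvement is at least $cf_1$. By the identity behind (1), the average attribute is at least $\max\{c(N-1)f_1,\ Mf_2/2\}\ge cN$.

#### The case $\rho\le1/2$

Let $B=0$ if $\rho=1/2$, and $B=3\Lambda$ if $\rho<1/2$. For a large constant $A$, put
$$\ell=\lceil(2/\rho)\log N\rceil,\qquad k=\lceil A(B+\log N)\rceil\ge2\ell,\qquad \Delta=\omega/\ell,\qquad u=\omega/k.$$
The gap above $\mu_i<M$ is $\omega/2$ if $\mu_i<B$, and $\Delta$ otherwise. Then $I\le N$.

If $\rho<1/2$, only $O(B)$ levels have $\mu_i<3\kappa$. This is immediate when $\kappa\le\sqrt N$, and otherwise it follows from $M\le\sqrt N\le B$.

Call a catch-up at level $I-1$ a *renewal*. We show that renewals rarely stop, and that they resume comparatively quickly. The constants in both estimates are independent of $A$.

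**Renewals rarely stop.** For the $k$ steps after a renewal we have $x_t\ge M$. During these steps, $|i_t-(I-1)|$ has drift at most $-c$ whenever it is nonzero. This follows from Lemma 3.1(d) at interior levels and from Lemma 3.1(b) at levels $1$ and $I$. At level $I-1$, a renewal occurs with probability $\rho$.

Hence, for a small constant $\lambda>0$, the expectation of
$$e^{\lambda|i_t-(I-1)|}\,\mathbf 1\{\text{no further renewal before } t\}$$
shrinks by a factor $1-c$ at each of these steps. Therefore
$$\mathbb P(\text{no renewal in the } k \text{ steps after a renewal})\le Ce^{-ck}. \tag{4}$$

**Renewals resume.** We claim that from every reachable state,
$$\mathbb E[\text{time to the next renewal}]\le e^{C(B+\log N)}. \tag{5}$$
An attempt to reach a renewal has three stages.

*Stage 1: wait until the margin exceeds $-K$.* No improvement occurs while we wait, so after $\lceil N\log(2N)\rceil$ steps the attribute is at most $1$. From then until the stage ends, the level is at least $2$. By Lemma 3.1(a,b), the demotion probability at level $i$ is at least $q_i$, defined as follows.

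- For $\rho<1/2$, let $q_i=3/4$ if $\mu_i\ge3\kappa$, and $q_i=3\rho/4$ otherwise.
- For $\rho=1/2$, let $q_i=\frac12\max\{3/4,\ 1-Ce^{-c\mu_i}\}$.

In both cases
$$\Pi:=\prod_i\max\{1,(1-q_i)/q_i\}\le e^{C(B+\ell)}.$$
In the first case only $O(B)$ factors exceed $1$. In the second, $\sum_ie^{-c\mu_i}=O(\ell)$.

Define $g_{I+1}=0$ and $q_ig_i=1+(1-q_i)g_{i+1}$, so that $g_i\le CI\Pi$. The process $\sum_{i\le i_t}g_i$ has drift at most $-1$ until the stage ends. The remaining expected duration is thus at most $CI^2\Pi$.

*Stage 2: catch up.* The agent is now below level $I$. If it is at level $1$, a gaming step moves it to level $2$ with probability at least $p$. Lemma C.5 with $d=K$ then gives a catch-up within $C\ell$ steps, with probability at least $e^{-C\ell}$.

*Stage 3: climb.* With probability at least $\rho\psi_0$, a catch-up below level $I-1$ is followed by promotion and an honest step. That step is again a catch-up, because it starts at margin at least $\omega/2-u$. So with probability at least $e^{-CB}$, within $O(B)$ steps we obtain a renewal or a catch-up at a level $j<I-1$ with $\mu_j\ge B$.

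In the latter case, continue until the agent reaches $I-1$, falls below $j$, or completes $\ell$ consecutive gaming steps. Until then, each step starts within $\ell$ steps of a catch-up. Its starting margin is at least $\omega-\ell(\Delta+u)>-\omega$, so it ends at margin at least $\omega$. This has three consequences.

- The level has drift at least $\psi_0$, so the expected duration is at most $I/\psi_0$.
- We have $p^-\le\theta p^+$ with $\theta=e^{-\alpha\omega}$. Thus $\theta^{i_t}$ is a supermartingale, and the agent falls below $j$ with probability at most $\theta$.
- A run of $\ell$ gaming steps begins with probability at most $(I/\psi_0)(1-\rho)^\ell\le1/(\psi_0N)$.

So with probability at least $(1-\theta)/2$, the agent reaches $I-1$ with margin above $-\omega$. The next step is then a renewal with probability $\rho$.

Each attempt has expected duration at most $e^{C(B+\log N)}$ and succeeds with probability at least $e^{-C(B+\log N)}$. Repeating attempts proves (5).

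**Combining the estimates.** After the first renewal, $x_t<M$ is possible only if the latest renewal was more than $k$ steps earlier. By (4) and (5), such times have long-run frequency at most
$$Ce^{-ck}e^{C(B+\log N)},$$
which is at most $1/2$ for large $A$. Hence $\hat x\ge M/2\ge\omega N/(4k)$. This gives both remaining lower bounds. ∎

### C.4 Proof of Theorem 4.2

**Part (a).** The case $\rho=1$ was treated after (1), so let $\rho<1$. Put $\varepsilon=2\rho-1$ and assume $\zeta\le1$. We prove $\hat x\le(\varepsilon+3\zeta)N+K$ for large $N$, which suffices after rescaling $\zeta$.

By Lemma 3.2 we may assume $\mu_J>(\varepsilon+3\zeta)N$. We also have $\mu_J\le2N+K\le\kappa/2$, so (2) applies at all levels up to $J$.

Let $D=\lceil2/\zeta\rceil$, and take $N$ large enough that $2\delta\le\zeta/2$. Define $F$ by
$$F(J)=0,\qquad F(i+1)-F(i)=w_i:=\min\{1,(J-i)_+/D\}.$$
Then $F(i')-F(i)\ge w_i(i'-i)-1/D$ whenever $|i'-i|\le1$.

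Let $a$ be the effort that an honest step would exert in the current state. At levels $i<J$, the level has drift at least
$$\rho(a-1)+(1-\rho)(1-2\delta)\ge\rho a-\varepsilon-2\delta.$$
Since $w_i=0$ for $i\ge J$, in every state
$$\text{drift of }F(i_t)\ \ge\ w_{i_t}\rho a-\varepsilon-\zeta. \tag{6}$$

Call a reachable state a *summit* if $a>0$ and $i>J-D$. In all other states $w_ia=a$. Averaging (6) gives $\langle a^+\rangle\le\varepsilon+\zeta+2f$, where $f$ is the upper long-run frequency of summits. By (1), it remains to show that $f\to0$ as $N\to\infty$, uniformly over ladders.

Let $\Psi_t=F(i_t)+\mu_J-x_t$ and $B=2KD+K$. At a summit, $x\ge\mu_J-B$ and hence $\Psi\le B$. The attribute falls by at most $2$ per step, so it stays above $(\varepsilon+2\zeta)N$ for the next $H=\lfloor\zeta N/4\rfloor$ steps.

During these steps, depreciation is at least $\varepsilon+2\zeta$ per step. By (6), $\Psi_t$ then has drift at least $\zeta$ outside summits. Its increments are at most $3$ in absolute value, so $e^{-\zeta\Psi_t/9}$ is a supermartingale outside summits.

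Choose a constant $n_0$ with $2\zeta n_0\ge B+D+K+9/\zeta$. With probability $p^{n_0}$, the first $n_0$ steps from a summit all have $U_t=1$. In that case the level stays above $J-D$, and afterwards $\Psi\ge B+9/\zeta$. By optional stopping, another summit then occurs by step $H$ with probability at most $1/e$.

Thus, with conditional probability at least $p^{n_0}/2$, a summit at time $t$ is followed by none in $[t+n_0,t+H]$. Any $H$ consecutive times contain at most $n_0$ summits with this property. Hence $f\le2n_0/(p^{n_0}H)\to0$.

**Part (b).** For small $\xi>0$, take $\alpha$ as in Lemma C.3 and set
$$b=2-6\xi,\qquad \tau=\frac{b-\xi}{m},\qquad \Delta=\frac{(m+1)\tau}{2},\qquad u=\frac{(m-1)\tau}2 .$$
Then $\Delta+u=m\tau$ and $\Delta-u=\tau$. Let $\mu_i=(i-1)\Delta$, with $I$ maximal subject to $\mu_I\le uN-K$. Depreciation is at most $u$ per step. Define
$$Q_t=\big\lceil(\mu_{i_t}-x_t-b)_+/\tau\big\rceil,\qquad \Gamma_t=I-i_t+2Q_t .$$

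A promotion raises $Q$ by at most $m$. Staying at the same level raises it by at most $m-1$. After a demotion it is at most $(Q-1)_+$. So every step raises $\Gamma$ by at most $2m-1$. Moreover, an honest step that ends at margin above $-\xi$ resets $Q$ to $0$, since $\xi+\Delta+u=b$.

Consider an honest step with $\Gamma_t>0$.

- If $Q_t\ge1$, the step either resets $Q$, or leads to demotion with probability at least $1-\xi$ by Lemma C.3(a).
- If $Q_t=0$, then $i_t<I$. By Lemma C.3(b), the step keeps $Q=0$ and leads to promotion with probability at least $1-4\xi$.

In both cases $\Gamma$ falls by at least $1$ with probability at least $1-4\xi$. When $\Gamma_t>0$, its drift is therefore at most $-1+2m(1-\rho+4\xi)$, which is negative for small $\xi$.

The increments of $\Gamma$ are bounded, so Lemma C.1 gives $\langle\Gamma\rangle\le C$. Since $x_t\ge\mu_I-2-2\Gamma_t$, we obtain $\hat x\ge uN-C$. Finally, $u=(1-\frac1m)(1-\frac72\xi)$, and $\xi$ is arbitrarily small. ∎

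### C.5 Proof of Theorem 4.3

Let $Y=16K+AN/\log(1/\Delta)$ for a large constant $A\ge4$. Then $\Delta\le Y/(4N)$. Put $H=\lfloor Y/(4\Delta)\rfloor$.

Consider an improvement at time $t$ with $\tilde x_t>Y$. In $n$ steps the threshold falls by at most $n\Delta+2K$. The term $2K$ covers the last gap when $i_t=I$, by Lemma 3.2. If $n\le H$ and no improvement has occurred in between, then
$$\mu_{i_{t+n}}-x_{t+n}\ \ge\ \tfrac Y2\min\{n/N,1\}-3K-n\Delta\ \ge\ \tfrac Y4\min\{n/N,1\}-3K .$$
This is at least $K$ once $n\ge16KN/Y$.

So if all steps with $1\le n<16KN/Y$ are gaming steps, none of the next $H$ steps is an improvement. Lemma C.2 applies with $q=(1-\rho)^{16KN/Y}$, which is at least $\sqrt\Delta$ for large $A$. Hence
$$\hat x\le Y+16\sqrt\Delta\,N/Y\le Y+4\sqrt\Delta\log(1/\Delta)\le Y+3.\qquad∎$$

### C.6 Proof of Theorem 4.4

Under $h_\phi$ the derivatives of $p^\pm$ vanish at infinity, so Lemma 3.1(a) holds with the same proof. Take a small $\xi\le\phi/10$, and $\alpha$ as in Lemma C.3.

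Let $\mu_i=(i-1)/10$, with $I$ maximal subject to $\mu_I\le\phi N/10-K$. Depreciation is at most $\phi/10$ per step. Define
$$s_t=10(\mu_{i_t}-x_t)_+,\qquad g(s)=\begin{cases}s^2/8&s\le8,\\2s-8&s>8,\end{cases}\qquad \Gamma_t=I-i_t+g(s_t).$$
The increments of $\Gamma$ are bounded by an absolute constant. Let $P$ indicate a promotion. On either kind of step, $\mathbb EP\le\phi\le1/8$. Write $s=s_t$ and $s'=s_{t+1}$.

*Case $s>9$.* A demotion gives $s'\le s-1+\phi$, so it changes $\Gamma$ by at most $-1+2\phi\le-3/4$. An honest step ending at margin above $-\xi$ gives $s'\le2$, and lowers $\Gamma$ by more than $3/4$. By Lemma C.3(a), an honest step therefore has expected increment at most $-3/4+O(\xi)$.

A gaming step changes $\Gamma$ by at most $P+2\phi$. The drift is thus at most
$$-\tfrac34\rho+3\phi+O(\xi)=-3\phi+O(\xi).$$

*Case $s\le9$ and $i_t<I$.* By Lemma C.3(b), $I-i_t$ has drift at most $-\phi+4\xi$.

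A gaming step has $s'\le s+P+\phi$. For $z\ge0$ we have $g(s+z)\le g(s)+sz/4+z^2/8$. The expected increase of $g$ is therefore at most $\phi s/2+\phi/4$.

An honest step ends at margin above $-\xi$. Hence $s'\le P+2\phi$ and $\mathbb E\,g(s')\le\phi/4$.

Using $g(s)\ge s^2/9$ and $\rho=8\phi$, the drift of $\Gamma$ is at most
$$-\phi+4\xi+\phi\Big(\frac14+\frac s2-\frac{8s^2}9\Big)\le-\frac\phi2+4\xi .$$

In all remaining states $\Gamma_t\le10$. For small $\xi$, Lemma C.1 gives $\langle\Gamma\rangle\le C$. Since $x_t\ge\mu_I-(\Gamma_t+8)/10$, we conclude that
$$\hat x\ge\phi N/10-C=\rho N/80-C.\qquad∎$$
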